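# Almost linear inapproximability of the inverse b-matching problem under the sum-type weighted Hamming distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse problem under the sum-type weighted Hamming distance asks for a cheapest set of cost coefficients whose modification makes a given solution optimal. On a graph with $m$ edges, an optimal solution of the bottleneck-type problem is an $m$-approximation. It is shown that this is almost best possible for the minimum cost perfect $b$-matching problem, the nonbipartite form of the transportation problem. For every $\varepsilon>0$, its inverse problem has no polynomial time $m^{1-\varepsilon}$-approximation unless P = NP. The same holds for two given perfect matchings of one graph, and for two given flows with different supplies in one network. The results hold for unit penalties when some costs may not be modified, and for two penalty values when there are no bounds on the modifications.

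*Keywords:* Combinatorial optimization; Inverse problem; Hamming distance; Matching; Minimum cost flow problem; Hardness of approximation

## 1. Introduction

Let $G=(V,E)$ be a graph with $n$ nodes and $m$ edges, let $\mathbf c$ be a cost vector for the edges, and let $b(v)$ be a nonnegative integer for each node $v$. The minimum cost perfect $b$-matching problem is

$$
\begin{aligned}
&\min \sum_{e\in E}c_ex_e,\\
&\sum_{e\in\delta(v)}x_e=b(v)\quad \forall v\in V,\\
&x_e\in\mathbb Z_{\ge 0}\quad \forall e\in E,
\end{aligned}\tag{1}
$$

where $\delta(\cdot)$ is the set of edges leaving a node or a set of nodes. For a bipartite graph, this is a minimum cost flow problem. Given a feasible solution $\mathbf x^0$, the inverse problem is to change $\mathbf c$ so that $\mathbf x^0$ becomes optimal. Under the weighted Hamming distance, each changed coefficient incurs a penalty, and either the sum or the maximum of these penalties is minimized.

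Jiang, Liu, Wu, and Yao (2010) studied both versions of the inverse minimum cost flow (IMCF) problem. Tayyebi and Aman (2014) found an error in their bottleneck-type algorithm and gave a correct one based on shortest paths. The counter example uses an arc whose flow can be both increased and decreased. Changing the cost of such an arc may destroy one negative cycle and create another. Inverse perfect matchings under the Hamming distance were considered by Liu and Yao (2013), and general bottleneck-type problems by Bérczi, Mendoza-Cadena, and Varga (2023).

Less is known about the sum-type problems. Jiang et al. (2010) derived APX-hardness from the feedback arc set problem. The recent result of OpenAI (2026) on directed feedback sets extends this to every constant factor. Bérczi, Göke, Mendoza-Cadena, and Mnich (2022) proved parameterized hardness of destroying all negative cycles. For deleting constraints from an arbitrary linear system, the classical lower bound is $2^{\log^{1-\varepsilon}n}$, assuming that NP has no quasi-polynomial time algorithms (Amaldi & Kann, 1998; Arora, Babai, Stern, & Sweedyk, 1997). Polynomial factors were obtained recently for the nearest codeword problem over finite fields (see Gao, 2026).

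In this paper, we determine the approximability of the sum-type inverse problem of (1) up to a factor $m^{\varepsilon}$. We first show that an edge of the kind identified by Tayyebi and Aman, placed inside an odd set, imposes a linear inequality on three other costs. One $b$-matching can therefore encode a system of linear equations. We then prove an almost linear gap for the number of nonzero variables in a nonnegative solution of such a system. The lower bound carries over to two perfect matchings and to two flows. It does not cover a single ordinary flow or a single ordinary perfect matching.

The gap construction draws on earlier ideas. Dispersers and hash families were used to create gaps in Hamming weight by Umans (1999) and Marx (2013); see also Guruswami, Lin, Ren, and Zheng (2026). Our tables of local distributions follow Sherali and Adams (1990), and tables indexed by polynomial evaluations also occur in the recent nearest codeword reductions. Encoding linear equations by two flows goes back to Itai (1978).

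## 2. Problem definition

In this section, we recall the optimality conditions, formulate the inverse problems and state the main result.

A set $U\subseteq V$ is *tight* for a perfect $b$-matching $\mathbf x^0$ if $\sum_{e\in\delta(U)}x^0_e=1$. For such a set, $\sum_{v\in U}b(v)$ is odd. The first lemma is complementary slackness for the perfect $b$-matching polytope.

**Lemma 2.1** (Odd set optimality conditions; Edmonds, 1965; Schrijver, 2003, Chapter 31). *A perfect $b$-matching $\mathbf x^0$ is optimal for the cost vector $\mathbf d$ if and only if there are numbers $y_v$ for the nodes and $z_U\ge0$ for the tight sets such that*

$$
d_{vv'}\ \ge\ y_v+y_{v'}+\sum_{U:\,vv'\in\delta(U)}z_U\qquad\forall vv'\in E,
$$

*with equality whenever $x^0_{vv'}>0$.*

**Lemma 2.2** (Reduced cost optimality conditions; Ahuja, Magnanti, & Orlin, 1993). *A feasible flow in an uncapacitated network is optimal for $\mathbf d$ if and only if some potential $\pi$ satisfies $d_{ij}-\pi_i+\pi_j\ge0$ on all arcs, with equality on the arcs of positive flow.*

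Each edge or arc $e$ has a penalty $w_e>0$ and bounds $p_e,q_e\in[0,\infty]$. Let $H(d_e,c_e)$ be $1$ if $d_e\ne c_e$ and $0$ otherwise. The sum-type inverse problem is

$$
\begin{aligned}
&\min\sum_e w_eH(d_e,c_e),\\
&\text{every given solution is optimal for }\mathbf d,\\
&-p_e\le d_e-c_e\le q_e\quad\forall e.
\end{aligned}\tag{2}
$$

We consider three cases of (2).

- **IBM:** one perfect $b$-matching of a graph is given.
- **IPM2:** two perfect matchings of the same graph are given.
- **IMCF2:** two flows in the same uncapacitated network are given, each with its own supply vector.

On bipartite graphs, IBM and IPM2 are special cases of the ordinary IMCF problem, because two matchings are both optimal exactly when their average is optimal.

**Proposition 2.3.** *Each of the three problems has a polynomial time $m$-approximation.*

**Proof.** Let $\lambda$ be zero or one of the penalties. The feasible vectors $\mathbf d$ that change no edge of penalty greater than $\lambda$ form a polyhedron. It can be separated by solving the forward problems, so a point of it, if there is one, can be found by the ellipsoid method (see Ahuja & Orlin, 2001). Take the least $\lambda$ for which it is nonempty; this solves the bottleneck-type problem. Every feasible solution of (2) has value at least $\lambda$, and the point found has value at most $m\lambda$. □

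**Theorem 2.4.** *Let $0<\varepsilon<1/2$. For each of IBM, IPM2 and IMCF2, it is NP-hard to distinguish instances having a solution of value at most $m^{\varepsilon}$ from instances in which every solution has value at least $m^{1-\varepsilon}$. This holds with initial costs in $\{0,1\}$, in each of the following settings:*

1. *all penalties are $1$, and $p_e=q_e\in\{0,1\}$ for every $e$;*
2. *all bounds are infinite, and $w_e\in\{1,m\}$ for every $e$.*

*Consequently, unless P = NP, none of these problems has a polynomial time $m^{1-\varepsilon}$-approximation for any $\varepsilon>0$.*

In the constructions, each edge or arc is declared *fixed* or *adjustable*. In setting 1, fixed edges have $p_e=q_e=0$ and adjustable edges have $p_e=q_e=1$. In setting 2, their penalties are $m$ and $1$, respectively. In both settings, a solution of value less than $m$ changes no fixed edge.

## 3. An encoding of linear equations

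In this section, we show how the optimality of one $b$-matching expresses linear equations among the costs.

A *midpoint system* has nonnegative variables $\xi_i$. Some of them are *pinned*, that is, required to equal a prescribed value $0$ or $1$. The other constraints have the form

$$
2\xi_i=\xi_j+\xi_l,\qquad i,j,l\text{ distinct}.\tag{3}
$$

**Construction 1.**

*Step 1:* For each variable $\xi_i$, create nodes $i^0,i^+,i^-$. Join all nodes $i^0$ in a cycle of odd length, adding a node if necessary.

*Step 2:* For each equation (3) and each sign $\sigma\in\{+,-\}$, create a *block* of five new nodes $a_1,\dots,a_5$.

*Step 3:* Define the edges, the costs and $\mathbf x^0$ by the following table, and set $b(v)=\sum_{e\in\delta(v)}x^0_e$.

| Edge | $c_e$ | $x^0_e$ | Type |
|---|---|---|---|
| edges of the odd cycle, and $i^+i^-$ | 0 | 2 | fixed |
| $i^0i^-$ | 0 | 0 | fixed |
| $i^0i^+$ with $\xi_i$ pinned | prescribed value | 2 | fixed |
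| $i^0i^+$ with $\xi_i$ unpinned | 0 | 2 | adjustable |
| $a_1a_2,\ a_2a_3,\ a_3a_1,\ a_4a_5$ | 0 | 2 | fixed |
| $a_1a_4$ | 0 | 2 | adjustable |
| $a_1i^{-\sigma}$ | 1 | 1 | fixed |
| $a_4j^{-\sigma},\ a_5l^{-\sigma}$ | 1 | 0 | fixed |

**Lemma 3.1.**

(a) *If $\mathbf d$ changes no fixed edge and $\mathbf x^0$ is optimal for $\mathbf d$, then $\xi_i=d_{i^0i^+}$ is a solution of the midpoint system.*

(b) *If $\xi$ is a solution with values in $[0,1]$, then $\mathbf x^0$ becomes optimal when the adjustable costs are set to $d_{i^0i^+}=\xi_i$ and $d_{a_1a_4}=\sigma(\xi_j-\xi_i)$. Each of these changes has absolute value at most $1$.*

**Proof.** The edges with $x^0_e=2$ form one component on the nodes of Step 1 and one component on each block. Each block is joined to the first component by exactly one edge with $x^0_e=1$. Hence the tight sets are the blocks and their complements. A set and its complement define the same cut, so Lemma 2.1 needs only one number $z$ for each block.

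(a) Take $y$ and $z$ from Lemma 2.1. The equalities around the odd cycle give $y_{i^0}=0$. It follows that $y_{i^+}=\xi_i$ and $y_{i^-}=-\xi_i$. The edge $i^0i^-$ gives $\xi_i\ge0$, and the pinned variables have their prescribed values.

In a block, the triangle gives $y_{a_1}=0$, and the edge $a_4a_5$ gives $y_{a_4}+y_{a_5}=0$. The three edges leaving the block give

$$
z-\sigma\xi_i=1,\qquad y_{a_4}+z-\sigma\xi_j\le1,\qquad y_{a_5}+z-\sigma\xi_l\le1.\tag{4}
$$

Adding the two inequalities and substituting for $z$, we obtain $2\sigma\xi_i\le\sigma(\xi_j+\xi_l)$. The two signs together give (3).

(b) Set $y_{i^\pm}=\pm\xi_i$. In each block, set

$$
z=1+\sigma\xi_i,\qquad y_{a_4}=\sigma(\xi_j-\xi_i),\qquad y_{a_5}=\sigma(\xi_l-\xi_i).
$$

Set $y=0$ at all other nodes. Then $z\ge0$, all of (4) holds with equality, and $y_{a_4}+y_{a_5}=0$ by (3). The remaining conditions of Lemma 2.1 are immediate. □

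**Remark 3.2.** Since $d_{a_1a_4}=y_{a_4}$, the conditions (4) for $\sigma=+$ read

$$
\xi_i-\xi_l\le d_{a_1a_4}\le\xi_j-\xi_i .
$$

Thus one cost is constrained from both sides, as in the counter example of Tayyebi and Aman (2014). In a bipartite graph, eliminating such a cost leaves difference constraints on the potentials. Here it leaves an inequality in three variables.

## 4. A gap for sparse solutions

In this section, we construct the linear systems to which the encoding will be applied.

A *balance system* has nonnegative variables, some of them pinned to $0$ or $1$, and equations

$$
\sum_{i\in I}\xi_i=\sum_{j\in J}\xi_j ,
$$

where $I$ and $J$ are disjoint and nonempty.

**Theorem 4.1.** *For every $0<\varepsilon<1/2$, there is a constant $D$ such that the following cases are NP-hard to distinguish. The input is a balance system with $N$ variables, each occurring in at least one and at most $D$ equations.*

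- *(Yes) There is a $0$–$1$ solution with at most $N^{\varepsilon}$ nonzero variables.*
- *(No) Every solution has at least $N^{1-\varepsilon}$ nonzero unpinned variables.*

The system will record hash values of the partial sums of a witness. We will show that any sparse solution is mostly explained by a short list of true partial sums.

### 4.1. The starting problem and the hash functions

We start from the following problem. Given nonempty sets $W_1,\dots,W_t\subseteq\mathbb F_2^t$ with $|W_i|\le7$, decide whether $0\in W_1+\dots+W_t$.

This problem is NP-hard by a reduction from 3-SAT. Create one coordinate for each pair of clauses and each variable common to them. For each satisfying assignment of the variables of clause $i$, put into $W_i$ the vector that carries the assigned values in the coordinates involving clause $i$ and is zero elsewhere. A choice of vectors has sum zero exactly when the local assignments agree. Padding with zero coordinates and with sets $\{0\}$ makes the dimension equal to the number of sets, and allows us to assume that $t$ is large.

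Fix an integer $k\ge9/\varepsilon$. Let $\theta$ be the least power of two with $\theta\ge100kt$, and put

$$
\gamma=\theta^{-k},\qquad h=\theta^{k^2},\qquad Q=h\theta^{k+2},\qquad K=h^k,\qquad L=K^{k-1}.
$$

Identify $\mathbb F_Q^t\supseteq\mathbb F_2^t$ with the polynomials of degree less than $t$ over $\mathbb F_Q$. Let $P$ be an irreducible polynomial of degree $t$ over $\mathbb F_Q$. It can be found deterministically in polynomial time (Shoup, 1990). For a polynomial $f$ and a *seed* $\beta\in\mathbb F_Q$, define

$$
\Gamma_\beta(f)=\big(f^{(0)}(\beta),\dots,f^{(k-1)}(\beta)\big)\in\mathbb F_Q^k,\qquad f^{(r)}=f^{h^r}\bmod P .
$$

Since $h$ and $Q$ are powers of two, $\Gamma_\beta$ is additive, as observed by Cheraghchi (2009). For a tuple $\alpha=(\alpha_1,\alpha_2,\dots)$ of seeds, let $\Gamma_\alpha=(\Gamma_{\alpha_1},\Gamma_{\alpha_2},\dots)$. All probabilities and expectations below refer to independent uniform seeds.

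**Lemma 4.2** (Lossless expansion; Guruswami, Umans, & Vadhan, 2009, Theorem 3.3). *Every $S\subseteq\mathbb F_Q^t$ with $|S|\le h^k$ satisfies*

$$
\sum_{\beta\in\mathbb F_Q}|\Gamma_\beta(S)|\ge\big(Q-(t-1)(h-1)k\big)|S|.
$$

**Lemma 4.3.** *Let $S\subseteq\mathbb F_Q^t$ have at most $L$ elements, with nonnegative weights $\nu$. For each tuple $\alpha$ of $k-1$ seeds, one can choose $X_\alpha\subseteq S$ so that $\Gamma_\alpha$ is injective on $S\setminus X_\alpha$ and*

$$
\mathbb E\,\nu(X_\alpha)\le\frac{\gamma}{100}\,\nu(S).
$$

**Proof.** Put $\eta=thk/Q$. Then $k\eta=\gamma k^2t/\theta^2\le\gamma/100$.

First consider one seed and a group of $r\le K$ elements, ordered so that $\nu_1\ge\dots\ge\nu_r$. Set $\nu_{r+1}=0$. Discard each element whose hash value equals that of an earlier element. Let $D_j$ be the number discarded among the first $j$ elements. Lemma 4.2 gives $\mathbb E D_j\le\eta j$. Hence the expected discarded weight is

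$$
\sum_{j=1}^r(\nu_j-\nu_{j+1})\,\mathbb E D_j\le\eta\sum_{j=1}^r\nu_j .
$$

Now use the $k-1$ seeds in turn. Before round $j$, partition the surviving elements into classes according to their first $j-1$ hash values. Suppose that each class has at most $K^{k-j}$ elements, which is true for $j=1$. Split each class into at most $K^{k-j-1}$ groups of size at most $K$, and apply the rule above to every group with the seed $\alpha_j$. A new class contains at most one survivor from each group of its old class, so it has at most $K^{k-j-1}$ elements.

After $k-1$ rounds, all classes are singletons. Each round discards expected weight at most $\eta\nu(S)$. □

**Lemma 4.4.** *Let $T\subseteq\mathbb F_Q^k$ have probability less than $\gamma$, and let $\psi$ be a nonnegative function on $\mathbb F_Q^k$. Then*

$$
\mathbb E[\psi\mathbf 1_T]\le\frac1\theta\sum_{j=1}^k\mathbb E\Big[\max_{\alpha_j}\psi(\alpha)\Big].
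$$

**Proof.** Let $\rho_j=\Pr[T\mid\alpha_1,\dots,\alpha_j]$, and let $B_j$ be the event $\rho_j>\theta\rho_{j-1}$. On $T$ we have $\rho_k=1>\theta^k\rho_0$, so $T\subseteq B_1\cup\dots\cup B_k$.

The event $B_j$ depends only on $\alpha_1,\dots,\alpha_j$. By Markov's inequality, it has probability at most $1/\theta$ when all seeds other than $\alpha_j$ are fixed. Therefore $\mathbb E[\psi\mathbf 1_{B_j}]\le\theta^{-1}\mathbb E[\max_{\alpha_j}\psi]$. Summing over $j$ completes the proof. □

### 4.2. The system

**Construction 2.** Here $\alpha$ ranges over the tuples of $k$ seeds, and $s=(s_1,\dots,s_k)$ ranges over $(\mathbb F_Q^k)^k$.

*Step 1:* Create variables $\xi_i(\alpha,s)$ for $0\le i\le t$, and variables $\zeta_i(\alpha,s,v)$ for $1\le i\le t$ and $v\in W_i$.

*Step 2:* Pin $\xi_0(\alpha,s)$ and $\xi_t(\alpha,s)$ to $1$ if $s=0$, and to $0$ otherwise.

*Step 3:* For $1\le i\le t$, add the equations

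$$
\xi_{i-1}(\alpha,s)=\sum_{v\in W_i}\zeta_i(\alpha,s,v),\qquad
\xi_i(\alpha,s)=\sum_{v\in W_i}\zeta_i\big(\alpha,s-\Gamma_\alpha(v),v\big).\tag{5}
$$

*Step 4:* Order $\mathbb F_Q$ arbitrarily. Whenever $\alpha'$ arises from $\alpha$ by replacing $\alpha_j$ with its successor, add the equation

$$
\sum_{s_j}\xi_i(\alpha,s)=\sum_{s_j}\xi_i(\alpha',s)\tag{6}
$$

for every $i$ and every choice of the other components of $s$.

This is a balance system of polynomial size with $D=2k+2$. By Step 2 and (5), each *table* $\xi_i(\alpha,\cdot)$ of a solution sums to $1$. By (6), the marginal obtained by summing out $s_j$ does not depend on $\alpha_j$.

Let $R_0=\{0\}$ and $R_i=W_1+\dots+W_i$.

**Lemma 4.5.** *Suppose that a solution has fewer than $L$ nonzero unpinned variables. For each $0\le i\le t$, there are nonnegative functions $\nu(f)$ and $\phi(f,\alpha)$, vanishing for $f\notin R_i$, such that*

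(i) *$\nu$ has at most $L/7$ nonzero values, and $\sum_f\nu(f)\le1/\gamma$;*

(ii) *$\phi(f,\alpha)\le\nu(f)$ for all $f$ and $\alpha$;*

(iii) *$\sum_{f:\,\Gamma_\alpha(f)=s}\phi(f,\alpha)\le\xi_i(\alpha,s)$ for all $\alpha$ and $s$;*

(iv) *$\mathbb E\sum_f\phi(f,\alpha)\ge1-2ki/\theta$.*

**Proof.** A pinned table has one nonzero entry, and there are $Q^k$ tuples $\alpha$. Hence, for every $i$,

$$
\mathbb E\,|\operatorname{supp}\xi_i(\alpha,\cdot)|\le\max\{1,L/Q^k\}\le\gamma L/14.\tag{7}
$$

For $i=0$, take $\nu(0)=\phi(0,\alpha)=1$. Suppose that $\nu$ and $\phi$ are given for $i-1$. We first extend them to step $i$ and then truncate them.

*Extension.* Let $\lambda(\alpha,s,v)=\zeta_i(\alpha,s,v)/\xi_{i-1}(\alpha,s)$, with value zero when the denominator is zero. Put

$$
\nu^+(g)=\sum_{v\in W_i}\nu(g-v),\qquad
\phi^+(g,\alpha)=\sum_{v\in W_i}\phi(g-v,\alpha)\,\lambda\big(\alpha,\Gamma_\alpha(g-v),v\big).
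$$

The support $S$ of $\nu^+$ lies in $R_i$ and has at most $L$ elements. Also $\sum_g\nu^+(g)\le7/\gamma$ and $\phi^+\le\nu^+$.

If $\phi(f,\alpha)>0$, then (iii) and (5) give $\sum_v\lambda(\alpha,\Gamma_\alpha(f),v)=1$. Thus $\sum_g\phi^+(g,\alpha)=\sum_f\phi(f,\alpha)$. By (iii), (5) and the additivity of $\Gamma_\alpha$,

$$
\sum_{g:\,\Gamma_\alpha(g)=s}\phi^+(g,\alpha)\le\sum_{v\in W_i}\zeta_i\big(\alpha,s-\Gamma_\alpha(v),v\big)=\xi_i(\alpha,s).\tag{8}
$$

*Truncation.* Let $\nu'(g)$ be the largest $\tau\ge0$ with $\Pr[\phi^+(g,\alpha)\ge\tau]\ge\gamma$. The set

$$
T_g=\{\alpha:\phi^+(g,\alpha)>\nu'(g)\}
$$

has probability less than $\gamma$. Let $\phi'(g,\alpha)$ be zero for $\alpha\in T_g$ and $\phi^+(g,\alpha)$ otherwise. Then $\nu'$ and $\phi'$ satisfy (ii) and (iii).

*Proof of (i).* We have $\gamma\nu'(g)\le\mathbb E\,\phi^+(g,\alpha)$. Summing over $g$ and using (8) gives $\sum_g\nu'(g)\le1/\gamma$.

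Let $S'\subseteq S$ be the support of $\nu'$. For each $g\in S'$, the entry $\xi_i(\alpha,\Gamma_\alpha(g))$ is positive with probability at least $\gamma$. Apply Lemma 4.3 to $S'$ with unit weights and the first $k-1$ seeds. The elements outside the discarded set have distinct entries, so

$$
\gamma|S'|\le\mathbb E\,|\operatorname{supp}\xi_i(\alpha,\cdot)|+\frac{\gamma}{100}|S'|.
$$

Together with (7), this gives $|S'|\le L/7$.

*Proof of (iv).* Fix $j$, and let $\bar\alpha$ be $\alpha$ without its $j$th seed. Let $\mu_{\bar\alpha}$ be the marginal of $\xi_i(\alpha,\cdot)$ obtained by summing out $s_j$. It sums to $1$ and does not depend on $\alpha_j$. By (8),

$$
\max_{\alpha_j}\phi^+(g,\alpha)\le\min\big\{\nu^+(g),\ \mu_{\bar\alpha}(\Gamma_{\bar\alpha}(g))\big\}.
$$

Apply Lemma 4.3 to $S$ with the weights $\nu^+$. Use the first bound for $g\in X_{\bar\alpha}$ and the second for the other elements, whose hash values are distinct. This gives

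$$
\sum_g\mathbb E\Big[\max_{\alpha_j}\phi^+(g,\alpha)\Big]\le\frac{\gamma}{100}\cdot\frac7\gamma+1\le2 .
$$

Applying Lemma 4.4 to each $T_g$, we find that the truncation decreases the left side of (iv) by at most $2k/\theta$. This completes the induction. □

**Proof of Theorem 4.1.** The number of variables satisfies

$$
\theta^{k^4}\le N\le9t\,Q^{k^2+k}\le\theta^{k^4+8k^3}.
$$

Suppose that $v_1+\dots+v_t=0$ with $v_i\in W_i$, and let $f_i=v_1+\dots+v_i$. For all $i$ and $\alpha$, set

$$
\xi_i(\alpha,\Gamma_\alpha(f_i))=1,\qquad \zeta_i(\alpha,\Gamma_\alpha(f_{i-1}),v_i)=1,
$$

and set the other variables to zero. This is a solution with $(2t+1)Q^k\le\theta^{5k^3}\le N^{\varepsilon}$ nonzero variables.

Now suppose that $0\notin R_t$ and that some solution has fewer than $L$ nonzero unpinned variables. Take $\nu$ and $\phi$ from Lemma 4.5 for $i=t$. By (iii) and Step 2, $\phi(f,\alpha)>0$ implies $\Gamma_\alpha(f)=0$, and in particular $f(\alpha_1)=0$. Every $f\in R_t$ is a nonzero polynomial of degree less than $t$. Hence (i), (ii) and (iv) give

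$$
\frac12\le\mathbb E\sum_f\phi(f,\alpha)\le\frac tQ\sum_f\nu(f)\le\frac{t}{\gamma Q}<\frac12 ,
$$

a contradiction. Finally, $L=\theta^{k^4-k^3}\ge N^{1-9/k}\ge N^{1-\varepsilon}$. □

## 5. Hardness of the inverse problems

In this section, we prove Theorem 2.4. Take a balance system from Theorem 4.1 with the parameter $\varepsilon/2$. For each of the three problems, we construct an instance with $\Theta(N)$ nodes, $\Theta(N)$ edges and the following two properties.

- **(A)** In the Yes case, the given solutions become optimal after changing $O(N^{\varepsilon/2}\log N)$ adjustable costs, each by at most $1$.
- **(B)** In the No case, every cost vector that makes the given solutions optimal and changes no fixed cost changes at least $N^{1-\varepsilon/2}$ costs.

For large $N$, these properties imply the stated gap in both settings.

### 5.1. One perfect b-matching

We first convert the balance system into a midpoint system. In each equation, add new variables pinned to zero until both sides have $2^r$ terms, with $r\ge1$ as small as possible. Make each side the set of leaves of a complete binary tree. Introduce a variable for each inner node, require it to be the average of its two children, and use the same variable for the two roots.

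The new system has size $O(N)$, and each variable occurs in a bounded number of equations. Its solutions restrict to solutions of the balance system. Conversely, the solution of the Yes case extends to one with values in $[0,1]$ and $O(N^{\varepsilon/2}\log N)$ nonzero variables, because a nonzero inner node has a nonzero leaf below it.

Now apply Construction 1. Lemma 3.1(a) gives (B). In Lemma 3.1(b), the cost of $a_1a_4$ changes only if the equation of its block contains a nonzero variable. This gives (A). The degrees and the values $b(v)$ are bounded in terms of $\varepsilon$.

### 5.2. Two perfect matchings

We use the following standard fact.

**Lemma 5.1.** *If a perfect $b$-matching $\mathbf x^0$ is not optimal, then there is a cheaper one that differs from it by at most $2$ on every edge.*

**Proof.** Let $\mathbf x$ be cheaper. The difference $\mathbf x-\mathbf x^0$ decomposes into closed walks that alternate between edges where it is positive and edges where it is negative. A walk that leaves a node twice along edges of the same sign splits into two such walks. We may therefore assume that each walk traverses each edge at most once in each direction. One of the walks has negative cost, and adding it to $\mathbf x^0$ gives the required $b$-matching. □

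We apply the usual node splitting reduction (Schrijver, 2003) to the instance of Section 5.1. Replace each node $v$ by $b(v)$ copies. For each edge $e=vv'$, create four disjoint *middle edges* $e^1,\dots,e^4$ on new nodes. Join one end of each middle edge to all copies of $v$ and the other end to all copies of $v'$, using fixed edges of cost zero. The middle edges have cost $1-c_e$, and they are adjustable exactly when $e$ is adjustable.

For a perfect matching of the new graph, let $x_e$ be the number of middle edges of $e$ that it omits. Then $\mathbf x$ is a perfect $b$-matching with entries at most $4$, and every such $b$-matching arises in this way. If all middle edges of each $e$ have cost $1-d_e$, the matching costs

$$
\sum_e(4-x_e)(1-d_e)=\sum_ed_ex_e+\text{constant},\tag{9}
$$

because $\sum_ex_e$ is the same for all perfect $b$-matchings.

Let $M_1$ be a perfect matching that omits the first $x^0_e$ middle edges of each $e$. Let $M_2$ be one that omits the last $x^0_e$. By (9), property (A) carries over with four times as many changes.

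For (B), suppose that both matchings are optimal and that no fixed cost is changed. An adjustable edge $e$ has $x^0_e=2$, so $M_1$ contains $e^3,e^4$ and $M_2$ contains $e^1,e^2$. Exchanging two middle edges of $e$ is an automorphism of the graph. The optimality of $M_1$ therefore shows that each of $e^3,e^4$ costs at most as much as each of $e^1,e^2$. The optimality of $M_2$ gives the reverse inequalities. Hence the four edges have a common cost $1-d_e$.

By (9), $\mathbf x^0$ is optimal for $\mathbf d$ among the $b$-matchings with entries at most $4$. By Lemma 5.1, it is optimal among all of them. Thus (B) follows from Section 5.1.

### 5.3. Two flows

We start from the balance system itself. For each occurrence of a variable in an equation, create a *value arc* on two new nodes. If the variable is pinned, the arc is fixed and its cost is the prescribed value. Otherwise it is adjustable and has cost zero. Add the reverse of each value arc as a fixed arc of cost zero.

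Partition the ends of the value arcs into *junctions* in two ways.

- *Type 1:* For each variable, the tails of its arcs form one junction and the heads form another.
- *Type 2:* For each equation, order the arcs on each side. The head of each arc forms a junction with the tail of the next arc. The two first tails form a junction, and so do the two last heads.

For each junction, create a *hub* node and a fixed arc of cost zero from each member to the hub. For $r=1,2$, let $\mathbf x^r$ equal $1$ on all value arcs and on the arcs entering hubs of type $r$, and $0$ elsewhere. The supplies of $\mathbf x^r$ are its net outflows.

Suppose that both flows are optimal and that no fixed cost is changed. Take potentials $\pi^1,\pi^2$ from Lemma 2.2. Each $\pi^r$ is constant on every junction of type $r$, and the cost of a value arc equals the drop of $\pi^r$ along it. The potential $\pi^1$ shows that all arcs of one variable have the same cost. The reverse arcs show that this cost is nonnegative. The potential $\pi^2$ shows that these costs satisfy the equations. This proves (B).

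Conversely, use the solution of the Yes case as the costs of the value arcs. For each $r$, we can assign potentials to the junctions of type $r$ so that the drop along each value arc equals its cost. Give each hub of type $r$ the potential of its junction, and give the other hubs a sufficiently large potential. The conditions of Lemma 2.2 hold, which proves (A). The proof of Theorem 2.4 is complete. □

For two flows, neither penalties nor bounds are needed when the ratio is measured in terms of the number of nodes.

**Corollary 5.2.** *For every $\varepsilon>0$, the problem IMCF2 with unit penalties and no bounds is NP-hard to approximate within $n^{1-\varepsilon}$ on networks with parallel arcs.*

**Proof.** In Section 5.3, replace each fixed arc by $N$ parallel copies. Give each copy the flow values of the original arc, recompute the supplies, and allow every cost to change at penalty $1$. The number of nodes and property (A) are unaffected. A solution with fewer than $N$ changes leaves one copy of each fixed arc unchanged. The proof of (B) applies to these copies. □

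## 6. Conclusion

For one perfect $b$-matching, two perfect matchings or two flows, solving the bottleneck-type inverse problem gives the best possible polynomial time approximation to the weighted sum-type problem, up to a factor $m^{\varepsilon}$ and assuming P ≠ NP. The matching reductions use both odd sets and costs that are constrained from two sides. A single ordinary flow has no odd set constraints, and for a single ordinary perfect matching each cost is useful to change in only one direction. These two cases are not settled here. Neither are the matching problems with unit penalties and no bounds.
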